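\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Membership Query Complexity of Adaptive Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-free algorithms for online convex optimization access the decision set through an oracle that is cheaper than projection. Lu, Brukhim, Gradu and Hazan \cite{LBGH23} showed that $\tilde O(d)$ membership queries in each of $T$ rounds give regret $\tilde O(\kappa\sqrt{|I|})$ on every interval $I$, where $d$ is the dimension and $\kappa$ is the asphericity of the set. They asked whether fewer queries suffice.

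We show that in every fixed dimension a sublinear total suffices, and we find the exact exponent. Regret $O(\sqrt{|I|\log T})$ on all intervals, with no dependence on $\kappa$ or $d$, is attainable with $\tilde O(d^2\,T^{(d-1)/(d+3)})$ membership queries over the whole horizon, and $\tilde\Omega(d\,T^{(d-1)/(d+3)})$ queries are necessary. The exponent is $\frac{d-1}{d+1}$ for polylogarithmic adaptive regret with strongly convex losses, and $\frac{d-1}{2d+2}$ for $O(\sqrt T)$ adaptive regret. These are three points of one trade-off between queries and regret, which we determine up to logarithmic factors in every fixed dimension.
\end{abstract}

\section{Introduction}

Adaptive regret \cite{HS09,DGSS15} measures how well an online learner follows a changing environment: on every time interval, the learner is compared with the best decision for that interval. We study how much a learner has to find out about its decision set $\K\subset\R^d$ to meet this requirement, when its only access to the set is to ask whether a point belongs to it.

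The starting point is the work of \cite{LBGH23}. There, a lazy gradient method with Minkowski regularization attains regret $\tilde O(\kappa\sqrt{|I|})$ on each interval $I$ for convex losses, and $O(\kappa^2\log^2T)$ for strongly convex losses. It makes $\tilde O(dT)$ membership queries, and reducing this number is left open.

We remove $\kappa$ from both regret bounds and lower the exponent of $T$ in the number of queries. We also prove that the new exponents are optimal.

\subsection{Summary of results}

Our main algorithm takes a total budget of $Q$ queries. On every interval $I$, its regret is the usual bound for algorithms that project freely, plus a term that, up to logarithmic factors, is
\begin{equation}\label{eq:intro}
Q^{-\frac{2}{d-1}}\cdot\min\Big\{|I|,\ \frac{d^2\,T}{Q}\Big\}.
\end{equation}
This holds with high probability for convex, strongly convex and exp-concave losses (Theorem~\ref{thm:main}). Conversely, every algorithm pays \eqref{eq:intro}, with $d$ in place of $d^2$, on some interval of length at most $|I|$ (Theorem~\ref{thm:lower}). So for convex losses in fixed dimension, the minimax regret over intervals of length at most $n$ is
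\[
\tilde\Theta\Big(\sqrt n+Q^{-\frac2{d-1}}\min\{n,T/Q\}\Big).
\]
Table~\ref{tab} lists the main consequences. In the plane, for example, strongly adaptive regret costs $\tilde\Theta(T^{1/5})$ queries in total, and in three dimensions it costs $\tilde\Theta(T^{1/3})$. A projection oracle would not improve any of the exponents. For sets of bounded asphericity, our bounds and that of \cite{LBGH23} together give the answer $\tilde\Theta(d\,T^{(d-1)/(d+3)})$ uniformly in $d$ and $T$ (Remark~\ref{rem:alld}).

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Algorithm & Losses & Regret & Adaptive? & Total calls & Lower bound\\ \hline
\cite{Mha22} & convex & $O(\kappa\sqrt T)$ & no & $\tilde O(dT)$, MO & \\ \hline
\cite{GK22} & convex & $O(\kappa\sqrt T)$ & yes & $O(T)$, SO & \\ \hline
\cite{Mha24} & convex & $\tilde O(\sqrt{dT}+\kappa d)$ & no & $\tilde O(T)$, SO & \\ \hline
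\cite{LBGH23} & convex & $\tilde O(\kappa\sqrt{|I|})$ & yes & $\tilde O(dT)$, MO & \\ \hline
\cite{LBGH23} & str.\ convex & $O(\kappa^2\log^2T)$ & yes & $\tilde O(dT)$, MO & \\ \hline\hline
This paper & convex & $O(\sqrt T)$ & yes & $\tilde O(d^2T^{\frac{d-1}{2d+2}})$, MO & $\tilde\Omega(dT^{\frac{d-1}{2d+2}})$\\ \hline
This paper & convex & $O(\sqrt{|I|\log T})$ & yes & $\tilde O(d^2T^{\frac{d-1}{d+3}})$, MO & $\tilde\Omega(dT^{\frac{d-1}{d+3}})$\\ \hline
This paper & str.\ convex & $O(\log^2T)$ & yes & $\tilde O(d^2T^{\frac{d-1}{d+1}})$, MO & $\tilde\Omega(dT^{\frac{d-1}{d+1}})$\\ \hline
\end{tabular}
\caption{Regret and number of oracle calls over all $T$ rounds. MO is a membership oracle and SO is a separation oracle. Our query bounds depend on $\kappa$ only through $\log\kappa$.}
\label{tab}
\end{table}

The two factors in \eqref{eq:intro} have different origins. Half of the budget buys a polytope inside $\K$ that approximates it to accuracy about $Q^{-2/(d-1)}$. Playing on this polytope loses that much in every round, which is too much on long intervals. Our main technical step is a base algorithm in which every query is repaid by a fixed amount of negative regret. Its queries can therefore be rationed. While it waits for its next query we play on the polytope, and the repayment covers the cost of waiting.

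These are results on oracle complexity. Between queries our algorithm solves explicit convex programs, so it does more arithmetic than the gradient method of \cite{LBGH23}. That method also uses a factor of about $d$ fewer queries for strongly adaptive regret when $d\gg\log T$, at the price of the factor $\kappa$ in the regret.

\subsection{Related work}

For background on online convex optimization see \cite{Haz16}. Adaptive regret was introduced in \cite{HS09}, and its interval-dependent form in \cite{DGSS15}. The rate $O(\sqrt{|I|\log T})$ is due to \cite{JOWW17}. These methods project in every round.

Projection-free online learning with a linear optimization oracle goes back to \cite{KV05} for linear losses and \cite{HK12} for convex losses. The lazy algorithm of \cite{KV05} already makes sublinearly many calls, for static regret against an oblivious adversary. Adaptive regret $O(T^{3/4})$ was obtained in \cite{GK22}. Lower bounds for this oracle were proved recently in \cite{WGKT26,Sin26,Agg26}. In particular, \cite{Agg26} shows that the dimension-free minimax static regret with $Q$ calls is $\Theta(\max\{\sqrt T,T/Q^{1/4}\})$. As in that work, we count oracle calls and allow computation over what they have revealed.

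\paragraph{Membership and separation oracles.}
The algorithm of \cite{LBGH23} builds on the gauge projections of \cite{Mha22}. With a separation oracle, \cite{GK22} obtain $O(\kappa\sqrt T)$ adaptive regret, and a blocked variant \cite{LPWA25} has static regret $O(T^{1-\beta})$ with $\tilde O(\kappa^2T^{2\beta})$ calls. The static bound $\tilde O(\sqrt{dT}+\kappa d)$ of \cite{Mha24} moves $\kappa$ out of the leading term. All of these use at least order $T$ calls to reach $\sqrt T$ regret. A separation call can be simulated by $\tilde O(d)$ membership queries \cite{LSV18}, and at the corresponding budget $Q=dT$ our regret is $O(\sqrt T)+\tilde O(d)$ on every interval. Offline, $\tilde O(d^2)$ membership queries suffice for linear optimization \cite{LSV18}, and this is nearly optimal \cite{Vem26}.

\paragraph{Techniques we borrow.}
Our regularizer comes from the method of inscribed ellipsoids \cite{TKE88}. Barriers were used as online regularizers in \cite{AHR08}, and the stability of their iterates was used to skip expensive updates in \cite{GM23}. The quadratic loss models are those of \cite{HAK07}. We obtain cuts from membership queries as in \cite{LSV18}. The approximating polytope is the construction of \cite{Dud74,BI75}, and the disjoint caps in our lower bound are a standard device for the metric entropy of convex bodies \cite{Dud74,Bro76}. The meta-algorithm follows \cite{HS09,DGSS15,GSvE14}.

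\section{Preliminaries}

In round $t=1,\dots,T$ the learner picks $x_t\in\K$, and then a convex loss $f_t$ is revealed. In the upper bounds the losses may be chosen adaptively. Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm and $\B$ is its unit ball. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithmic factors.

\subsection{Adaptive regret}

For an interval $I\subseteq[1,T]$ of rounds, let
\[
\Reg(I)=\sum_{t\in I}f_t(x_t)-\min_{u\in\K}\sum_{t\in I}f_t(u).
\]
The \emph{adaptive regret} is $\max_I\Reg(I)$. A bound of $\tilde O(\sqrt{|I|})$ for every $I$ is called \emph{strongly adaptive}.

\subsection{Oracle model}

A membership query at $x\in\R^d$ tells the learner whether $x\in\K$. The learner may make $Q\ge1$ queries in total, at any times, including before the first round. Computation that does not involve $\K$ is exact and is not counted. For a failure probability $\delta\in(0,1/2)$, and $\kappa$ as defined below, we write
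\[
\Lambda=\log\frac{d\kappa TQ}{\delta},\qquad \xi=\frac1{18Q^3}.
\]

\subsection{Assumptions}

\begin{assumption}\label{as:set}
$\K$ is compact and convex, has diameter at most $D$, and contains $r\B$. We set $\kappa=D/r$.
\end{assumption}

\begin{assumption}\label{as:loss}
Each $f_t$ is convex on $\K$. After round $t$, the learner can obtain at any point of $\K$ the value of $f_t$ and a subgradient of norm at most $G$.
\end{assumption}

In particular $\K\subseteq D\B$. The losses need not be defined outside $\K$. We treat three classes: general convex losses, $\lambda$-strongly convex losses, and $\alpha$-exp-concave losses, for which $e^{-\alpha f_t}$ is concave. In the last case we decrease $\alpha$, if needed, so that $\alpha\le1/(GD)$. The learner knows $T,r,D,G$, the class and its parameter.

If $g_t$ is the subgradient of $f_t$ at $x\in\K$, the \emph{model of $f_t$ at $x$} is
\[
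\tilde f_t(u)=\ip{g_t}{u-x}+\tfrac12(u-x)^\top M_t(u-x).
\]
The matrix $M_t$ is given in the next table. For a horizon $n\le T$, the table also defines a regularization weight $\sigma$, a static rate $\rho(n)$ and an adaptive rate $\mathcal R(n)$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c|c}
 & $M_t$ & $\sigma$ & $\rho(n)$ & $\mathcal R(n)$\\ \hline
convex & $0$ & $G\sqrt n/D$ & $GD\sqrt n$ & $GD\sqrt{n\log(2T/n)}$\\
strongly convex & $\lambda\,\mathrm{Id}$ & $G^2/(\lambda D^2)$ & $\frac{G^2}{2\lambda}(2+\log n)$ & $\frac{G^2}{\lambda}\log^2(2T)$\\
exp-concave & $\frac\alpha2g_tg_t^\top$ & $2/(\alpha D^2)$ & $\frac1\alpha(1+d\log(1+n))$ & $\frac d\alpha\log^2(2T)$
\end{tabular}
\end{center}
The loss class enters the analysis of our base algorithm only through the following standard facts \cite{HAK07}. They are proved in Appendix~\ref{app:proofs}, as are all the lemmas below.

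\begin{lemma}\label{lem:ftl}
\begin{enumerate}
\item[(a)] The model at $x$ satisfies $\tilde f_t(u)\le f_t(u)-f_t(x)$ for all $u\in\K$.
\item[(b)] Let $F$ be a quadratic with Hessian $A\succ0$, and let $h:\R^d\to\R\cup\{+\infty\}$ be convex. If $x\in\K$ minimizes $F+h$ over $\R^d$ and $\tilde f_t$ is the model at $x$, then
\[
\min(F+\tilde f_t+h)\ge\min(F+h)-\tfrac12g_t^\top(A+M_t)^{-1}g_t.
\]
\item[(c)] For a sequence of at most $n$ models, with $A_t=\sigma\,\mathrm{Id}+\sum_{s\le t}M_s$, we have $\frac\sigma2D^2+\frac12\sum_tg_t^\top A_t^{-1}g_t\le\rho(n)$.
\end{enumerate}
\end{lemma}

\section{A Base Algorithm Whose Queries Pay for Themselves}

For a convex body $S$, that is, a compact convex set with nonempty interior, define the \emph{inscribed-ellipsoid regularization}
\[
\psi_S(x)=\min\{-\log\det B\ :\ B\succ0,\ x+B\B\subseteq S\},
\]
with $\psi_S=+\infty$ outside the interior of $S$. The feasible pairs $(x,B)$ form a convex set, so $\psi_S$ is convex. It tends to infinity at the boundary of $S$, and it can only increase when $S$ shrinks.

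Algorithm~\ref{alg:base} keeps an outer approximation $S$ of $\K$ and works in epochs. An epoch fixes a center $z$, the largest ellipsoid $z+B\B\subseteq S$ with that center, and a tangent $\ell$ of $\psi_S$ at $z$. We write
\[
\hat u=B^{-1}(u-z)
\]
for the coordinates of $u$ in the current epoch. Let
\[
\phi_a(v)=2\ip av-\|a\|^2,\qquad
H(v)=\max_{\|a\|\le1/2}\phi_a(v)=
\begin{cases}\|v\|^2,&\|v\|\le\frac12,\\ \|v\|-\frac14,&\|v\|>\frac12.\end{cases}
\]
The Huber function $H$ is convex and differentiable. Its tangent at $v$ is $\phi_a$ with $a=v/\max\{1,2\|v\|\}$. During an epoch the algorithm follows the leader with the regularizer
\[
h_w(u)=\ell(u)+cH(\hat u)+c\,\phi_w(\hat u),\qquad c=\tfrac1{68}.
\]
Here $w$ is an \emph{anchor}: a point, in the coordinates of the epoch, with a neighborhood that is known to be feasible. No query is needed while the leader stays in this neighborhood.

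\begin{algorithm}[ht]
\caption{Base algorithm with a membership oracle}
\label{alg:base}
\begin{algorithmic}[1]
\STATE Input: horizon $n$ and weight $\nu>0$. Set $S\gets D\B$ and $F(u)\gets\frac\sigma2\|u\|^2$.
\STATE \textbf{New epoch.} Take $z\in\argmin(F+\nu\psi_S)$, and let $B$ attain $\psi_S(z)$. Set $w\gets0$ and
\[\ell(u)\gets\psi_S(z)-\ip{\nabla F(z)}{u-z}/\nu.\]
\STATE Test the $2d$ points $z\pm\frac12Be_i$.
\STATE Set $y\gets\argmin_{\R^d}(F+\nu h_w)$ and $a\gets\hat y/\max\{1,2\|\hat y\|\}$.
\STATE \textbf{Play.} If $\|a-w\|\le\frac1{4\sqrt d}$: play $x_t=y$, add the model of $f_t$ at $y$ to $F$, and go to line 4.
\STATE \textbf{Move.} Otherwise set $w\gets(w+a)/2$.
\STATE If $\|w\|>\frac14$, go to line 2. Otherwise test $z+2Bw$ and go to line 4.
\end{algorithmic}
\smallskip
To \emph{test} $q$, query it. If $q\in\K$, continue. If $q\notin\K$, compute $s=\textsc{Cut}(q)$ (Lemma~\ref{lem:cut}), set $S\gets S\cap\{u:\ip s{u-q}\le0\}$, and go to line 2.
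\end{algorithm}

\subsection{Properties of the inscribed-ellipsoid regularization}

The algorithm needs a way to separate an infeasible point from $\K$. We use the following form of the reduction in \cite{LSV18}.

\begin{lemma}[Cuts from membership queries]\label{lem:cut}
There are an absolute constant $c_1\ge1$ and a randomized procedure $\textsc{Cut}$ with the following property. Given $q\in D\B\setminus\K$, it makes at most $c_1d\Lambda$ queries and returns $s\ne0$ such that, with probability at least $1-\delta/Q$,
\[
\ip s{u-q}\le0\qquad\text{for all }u\in(1-\xi)\K.
\]
\end{lemma}

We call a cut \emph{valid} if this inequality holds. The next lemma says that $\psi_S$ rises above its tangent when we move away from the center, and also when we cut near the center. For a constant tangent and a central cut, part (b) is the volume reduction of \cite{TKE88}, with a weaker constant.

\begin{lemma}[Growth above a tangent]\label{lem:growth}
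Let $S$ be a convex body, let $B$ attain $\psi_S(z)$, and let $\ell\le\psi_S$ be affine with $\ell(z)=\psi_S(z)$.
\begin{enumerate}
\item[(a)] For every $u$, $\ \psi_S(u)\ge\ell(u)+\frac1{17}\min\{\|\hat u\|^2,\|\hat u\|\}\ge\ell(u)+4cH(\hat u)$.
\item[(b)] If $\|\hat q\|\le\frac12$ and $s\neq0$, then $S'=S\cap\{u:\ip s{u-q}\le0\}$ is a convex body, and $\psi_{S'}\ge\ell+\frac1{272}$ everywhere.
\end{enumerate}
\end{lemma}

In line 2, optimality of $z$ gives $-\nabla F(z)/\nu\in\partial\psi_S(z)$, so the lemma applies in every epoch. Every tested point has $\|\hat q\|\le\frac12$, and hence lies in $S\subseteq D\B$. Thus $S$ remains a convex body, and the algorithm is well defined even after an invalid cut. Each move is followed by a query, so the algorithm cannot loop without playing or querying.

\section{Regret Guarantee and Analysis of Algorithm \ref{alg:base}}

We now charge the algorithm a price $\pi$ for each query. The theorem shows that regret and charges together exceed the usual regret bound by the price of only $O(d^2\Lambda^2)$ queries, however many are made.

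\begin{theorem}\label{thm:base}
Let Assumptions \ref{as:set} and \ref{as:loss} hold, let $\pi>0$, and run Algorithm~\ref{alg:base} with $\nu=2176(c_1+2)d\Lambda\pi$. Every point it plays lies in $\K$. Suppose that it is stopped at any moment, having played in a set $\mathcal T$ of at most $n$ rounds and made $N$ queries. If all its cuts were valid, then for every $u\in\K$,
\[
\sum_{t\in\mathcal T}\big(f_t(x_t)-f_t(u)\big)+\pi N\le\rho(n)+O(\pi d^2\Lambda^2)+2\xi GDn.
\]
\end{theorem}

\begin{proof}
\emph{Feasibility.} At a play we have $\|w\|\le\frac14$, so $\|a\|\le\frac14+\frac1{4\sqrt d}<\frac12$ and therefore $a=\hat y$. In the coordinates of the epoch, $\K$ contains the points $\pm e_i/2$, and hence the ball of radius $\frac1{2\sqrt d}$ about the origin. It also contains $2w$, which is either zero or has passed a test. The point $\hat y$ is the midpoint of $2w$ and $2(\hat y-w)$, and the latter lies in that ball. So $y\in\K$.

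\medskip
For the regret we track the potential
\[
V=\min_{\R^d}(F+\nu h_w).
\]
Below, $\phi_a$ and $H$ are evaluated at $\hat u$, and inequalities between functions hold on all of $\R^d$. At the start of an epoch, $z$ minimizes $F+\nu\ell$, and $h_0\ge\ell$ with equality at $z$. At that moment, therefore,
\begin{equation}\label{eq:start}
V=\min(F+\nu\ell)=\min(F+\nu\psi_S).
\end{equation}
In the first epoch this gives $V\ge-\nu d\log D$.

\medskip
\emph{Plays.} By Lemma~\ref{lem:ftl}(b), a play decreases $V$ by at most $\frac12g_t^\top A_t^{-1}g_t$, where $A_t$ is the Hessian of $F$ after the play.

\medskip
\emph{Moves.} Consider a move from $w$ to $w'=(w+a)/2$, and let $V$ be the potential before it. The convex function $F+\nu(\ell+c\phi_a+c\phi_w)$ has the same value and gradient at $y$ as $F+\nu h_w$. Its minimum is therefore $V$. Since
\[
2\phi_{w'}=\phi_a+\phi_w+\tfrac12\|a-w\|^2\qquad\text{and}\qquad\|a-w\|^2>\tfrac1{16d},
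\]
we obtain
\begin{equation}\label{eq:move}
F+\nu(\ell+2c\phi_{w'})\ge V+\frac{\nu c}{32d}=V+\frac{\nu}{2176\,d}.
\end{equation}
As $\|w'\|\le\frac12$, we have $H\ge\phi_{w'}$, and so $h_{w'}\ge\ell+2c\phi_{w'}$. Hence the move raises the potential by at least $\nu/(2176d)$.

\medskip
\emph{Ends of epochs.} By \eqref{eq:start}, the next epoch starts with potential $\min(F+\nu\psi_{S'})$, where $S'$ is its outer body. An epoch can end in three ways.
\begin{itemize}
\item A test in line 3 fails. By \eqref{eq:start} and Lemma~\ref{lem:growth}(b), the potential rises by at least $\nu/272$.
\item A move gives $\|w'\|>\frac14$. Then $S'=S$, and by Lemma~\ref{lem:growth}(a),
\[
\psi_{S'}\ge\ell+4c\phi_{w'/2}=\ell+2c\phi_{w'}+c\|w'\|^2\ge\ell+2c\phi_{w'}+\tfrac1{1088}.
\]
\item The test after a move fails. Lemma~\ref{lem:growth} gives both $\psi_{S'}\ge\psi_S\ge\ell+4c\phi_{w'}$ and $\psi_{S'}\ge\ell+\frac1{272}$. Their average is $\psi_{S'}\ge\ell+2c\phi_{w'}+\frac1{544}$.
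\end{itemize}
In the last two cases, \eqref{eq:move} shows that the final move and the change of epoch together raise the potential by at least $\frac\nu{2176d}+\frac\nu{1088}$.

\medskip
\emph{Summing up.} Suppose there have been $k$ moves and $j$ changes of epoch. An epoch makes at most $2d$ queries in line 3, at most one query per move, and at most one call to $\textsc{Cut}$. Hence $N\le k+(j+1)(c_1+2)d\Lambda$. By the choice of $\nu$, the total gain is at least
\[
\frac{\nu k}{2176d}+\frac{\nu j}{1088}\ge\pi\big(k+j(c_1+2)d\Lambda\big)\ge\pi N-\pi(c_1+2)d\Lambda.
\]
So the final potential satisfies
\begin{equation}\label{eq:Vlow}
V\ge-\nu d\log D-\frac12\sum_{t\in\mathcal T}g_t^\top A_t^{-1}g_t+\pi N-\pi(c_1+2)d\Lambda.
\end{equation}
Now let $u'=(1-2\xi)u$. The cuts are valid, so $u'+\xi r\B\subseteq(1-\xi)\K\subseteq S$, and thus $\psi_S(u')\le-d\log(\xi r)$. Also $h_w\le\ell+2cH\le\psi_S$. With Lemma~\ref{lem:ftl}(a) this gives
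\begin{equation}\label{eq:Vup}
V\le F(u')+\nu\psi_S(u')\le\frac\sigma2D^2+\sum_{t\in\mathcal T}\big(f_t(u')-f_t(x_t)\big)-\nu d\log(\xi r).
\end{equation}
Combining \eqref{eq:Vlow}, \eqref{eq:Vup} and Lemma~\ref{lem:ftl}(c),
\[
\sum_{t\in\mathcal T}\big(f_t(x_t)-f_t(u')\big)+\pi N\le\rho(n)+\nu d\log\frac\kappa\xi+\pi(c_1+2)d\Lambda.
\]
The theorem follows because $\log(\kappa/\xi)\le3\Lambda$ and $f_t(u')\le f_t(u)+2\xi GD$.
\end{proof}

\section{Adaptive Regret with a Query Budget}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:set} and \ref{as:loss} hold, for any of the three loss classes. Algorithm~\ref{alg:main} makes at most $Q$ membership queries and plays only points of $\K$. With probability at least $1-\delta$, simultaneously for all intervals $I\subseteq[1,T]$,
\[
\Reg(I)=O\left(\mathcal R(|I|)+GD\Big(\frac{\Lambda^2}{Q}\Big)^{\frac2{d-1}}\min\Big\{|I|,\ \frac{d^2\Lambda^4T}{Q}\Big\}\right).
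\]
\end{theorem}

\begin{corollary}\label{cor:upper}
A total of $O\big(d^2\log^4(d\kappa T/\delta)\cdot T^{\theta}\big)$ membership queries gives the following bounds, for all $I$, with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For convex losses and $\theta=\frac{d-1}{d+3}$: $\ \Reg(I)=O\big(GD\sqrt{|I|\log(2T/|I|)}\big)$.
\item[(ii)] For strongly convex losses and $\theta=\frac{d-1}{d+1}$: $\ \Reg(I)=O\big(\frac{G^2}\lambda\log^2(2T)+GD\big)$. For exp-concave losses and the same $\theta$: $\ \Reg(I)=O\big(\frac d\alpha\log^2(2T)\big)$.
\item[(iii)] For convex losses and $\theta=\frac{d-1}{2d+2}$: $\ \Reg(I)=O(GD\sqrt T)$.
\end{enumerate}
\end{corollary}

The algorithm begins by building the polytope of \cite{Dud74,BI75} from membership queries.

\begin{lemma}[Inner polytope]\label{lem:poly}
There is an absolute constant $c_2\ge1$ such that, for $\eps\in[18\xi,1]$, at most $c_2d^3\Lambda^2(25/\eps)^{(d-1)/2}$ queries produce a polytope $P\subseteq\K$. If all cuts made in the process are valid, then $\K\subseteq P+\eps D\B$.
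\end{lemma}

The \emph{fallback learner} with horizon $n$ plays the minimizer over $P$ of $\frac\sigma2\|u\|^2$ plus the models of its past losses, each taken at the point it played. It makes no queries. Apply Lemma~\ref{lem:ftl} with $h$ the convex indicator of $P$. By part (b), the final minimum is at least $-\frac12\sum_tg_t^\top A_t^{-1}g_t$. Parts (a) and (c) then bound the regret against any point of $P$ by $\rho(n)$. So if $\K\subseteq P+\eps D\B$, its regret against $\K$ over $j\le n$ rounds is at most
\begin{equation}\label{eq:fallback}
\rho(n)+\eps GD\,j.
\end{equation}

A \emph{dyadic interval} is a set $\{(i-1)2^k+1,\dots,i2^k\}$ contained in $[1,T]$. There are $L=\lfloor\log_2T\rfloor+1$ possible lengths. We run one expert on each dyadic interval.

\begin{algorithm}[ht]
\caption{Adaptive regret with $Q$ membership queries}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\eps=\min\big\{1,\ 25(2c_2d^3\Lambda^2/Q)^{2/(d-1)}\big\}$, $\ m=2LT/Q$, $\ n_0=d^2\Lambda^2m$, $\ \pi=\eps GDm$.
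\STATE If $\eps<1$, build $P$ by Lemma~\ref{lem:poly}. Otherwise set $P=\{0\}$.
\STATE For each dyadic $J$, the expert $\mathcal E_J$ has its own fallback learner and its own copy of Algorithm~\ref{alg:base}. Both have horizon $|J|$, and $\nu$ is as in Theorem~\ref{thm:base}.
\STATE If $|J|\le n_0$, then $\mathcal E_J$ gives every round of $J$ to its fallback learner.
\STATE If $|J|>n_0$, then in the $j$-th round of $J$, $\mathcal E_J$ runs its copy of Algorithm~\ref{alg:base} until the copy is ready to play, or until its next query would bring its query count above $j/m$. In the first case the copy gets the round. In the second case the copy is paused and the fallback learner gets the round. Only the learner that gets the round sees the loss.
\STATE Combine the points proposed by the experts as in Appendix~\ref{app:meta}, and play the result.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
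\emph{Budget and feasibility.} By the choice of $\eps$, building $P$ takes at most $Q/2$ queries. The expert $\mathcal E_J$ makes at most $|J|/m$ queries, so all experts together make at most $LT/m=Q/2$. Every expert proposes points of $\K$, and the algorithm plays convex combinations of them.

Each call to $\textsc{Cut}$ follows its own failed query and uses fresh randomness. There are at most $Q$ such calls, so all cuts are valid with probability at least $1-\delta$. We assume this from now on. Then $\K\subseteq P+\eps D\B$, which is trivial if $\eps=1$. We also note that
\[
Q^{-2}\le\eps=O\big((\Lambda^2/Q)^{2/(d-1)}\big),
\]
because $(2c_2d^3)^{2/(d-1)}$ is bounded by an absolute constant. The lower bound gives $\eps\ge18\xi$, as Lemma~\ref{lem:poly} requires, and $2\xi GDT\le\pi$.

\medskip
\emph{One expert.} We claim that the regret of $\mathcal E_J$ on $J$ is at most
\begin{equation}\label{eq:expert}
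2\rho(|J|)+O\big(\eps GD\min\{|J|,n_0\}\big).
\end{equation}
For $|J|\le n_0$ this follows from \eqref{eq:fallback}. Otherwise, let $N$ be the final query count of its copy of Algorithm~\ref{alg:base}. If the $j$-th round goes to the fallback learner, then $N+1>j/m$. So the fallback learner gets fewer than $m(N+1)$ rounds, and by \eqref{eq:fallback} its regret against any $u\in\K$ is at most
\[
\rho(|J|)+\pi(N+1).
\]
By Theorem~\ref{thm:base}, the regret against $u$ on the other rounds is at most
\[
\rho(|J|)-\pi N+O(\pi d^2\Lambda^2).
\]
The terms $\pi N$ cancel in the sum, and $\pi d^2\Lambda^2=\eps GDn_0$. This proves \eqref{eq:expert}.

\medskip
\emph{Any interval.} The maximal dyadic intervals contained in $I$ partition it, with at most two of each length. On each piece $J$, the regret is at most \eqref{eq:expert} plus the cost of the meta-algorithm given in Lemma~\ref{lem:meta}. The second terms of \eqref{eq:expert} sum to
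\[
O\big(\eps GD\min\{|I|,2Ln_0\}\big),\qquad\text{where } 2Ln_0=O(d^2\Lambda^4T/Q).
\]
For convex losses the remaining terms sum to
\[
O\Big(GD\sum_{i\ge0}\sqrt{2^{-i}|I|\,\big(\log(2T/|I|)+i\big)}\Big)=O(\mathcal R(|I|)).
\]
For the other two classes, each of the at most $2L$ pieces contributes $O(\frac{G^2}\lambda\log(2T))$ or $O(\frac d\alpha\log(2T))$. The total is again $O(\mathcal R(|I|))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Since $\Lambda$ depends on $Q$ only logarithmically, a budget of the stated order satisfies $Q\ge d^2\Lambda^4T^\theta$. The second term in Theorem~\ref{thm:main} is then
\[
O\big(GD\,T^{-2\theta/(d-1)}\min\{|I|,T^{1-\theta}\}\big).
\]
In case (i), bound the minimum by $\sqrt{|I|T^{1-\theta}}$ and use $\frac{1-\theta}2=\frac{2\theta}{d-1}$. In the other cases, bound it by $T^{1-\theta}$. The resulting exponent $1-\theta\frac{d+1}{d-1}$ is $0$ in case (ii) and $\frac12$ in case (iii). Finally, $GD\le1/\alpha$ for exp-concave losses, and $|I|\log(2T/|I|)\le T$.
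\end{proof}

\section{A Matching Lower Bound}

The lower bound holds even if the losses are known in advance, and even if membership queries are replaced by arbitrary yes/no questions about $\K$.

\begin{theorem}\label{thm:lower}
Let $N,n\ge1$ be integers with $Nn\le T$, let $0\le\lambda\le G/(256D)$, and let $c_0=1/18432$. Consider a randomized learner that asks at most $(d-1)N$ yes/no questions about $\K$. There are a convex body with $\frac D4\B\subseteq\K\subseteq\frac D2\B$, a fixed sequence of $G$-Lipschitz, $\lambda$-strongly convex losses on $\frac D2\B$, and an interval $I$ of length $n$, such that with probability at least $\frac12$ the learner either plays outside $\K$ or has
\[
\Reg(I)\ge c_0\,GD\,n\,N^{-\frac2{d-1}}.
\]
If the learner is always feasible, then $\mathbb E[\Reg(I)]$ is at least half of this bound. The same conclusions hold for a learner that instead makes at most $N/4$ calls to a projection, separation or linear optimization oracle.
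\end{theorem}

\begin{proof}
By rescaling the space and the losses, assume $G=D=2$, so that $\lambda\le\frac1{256}$. We use the volume bound that, for $\tau\le1$, the unit ball of $\R^{d-1}$ contains at least $\tau^{-(d-1)}$ points at pairwise distance at least $\tau$.

\medskip
\emph{The bodies.} Let $\tau=N^{-1/(d-1)}$ and $\eps=\tau^2/9$. Lifting such a packing to a hemisphere gives unit vectors $v_1,\dots,v_N$ at pairwise distance at least $\tau$. The cap
\[
C_i=\{x\in\B:\ip{v_i}x\ge1-\eps\}
\]
lies within distance $\sqrt{2\eps}<\tau/2$ of $v_i$. So the caps are disjoint, and each has diameter at most $2\sqrt{2\eps}$. Let $Z_i$ be the base of $C_i$, where $\ip{v_i}x=1-\eps$.

In each cap choose $16^{d-1}$ \emph{apexes}
\[
p_{ij}=(1-\eps/2)v_i+w_{ij},\qquad w_{ij}\perp v_i,\quad\|w_{ij}\|\le\sqrt{\eps/2},
\]
at pairwise distance at least $\frac1{16}\sqrt{\eps/2}=\frac1{32}\sqrt{2\eps}$. They satisfy $\|p_{ij}\|\le1$ and $\|p_{ij}-v_i\|^2\le\eps$. For $\omega\in\{1,\dots,16^{d-1}\}^N$, let
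\[
\K_0=\{x\in\B:\ip{v_i}x\le1-\eps\text{ for all }i\},\qquad
\K_\omega=\conv\big(\K_0\cup\{p_{i\omega_i}:i\le N\}\big).
\]
Then $\frac89\B\subseteq\K_\omega\subseteq\B$ and $Z_i\subseteq\K_0$. Every point of $\K_\omega$ lies on a segment from $p_{i\omega_i}$ to a point $x'\in\B$ with $\ip{v_i}{x'}\le1-\eps$. Such a segment meets $Z_i$, so
\begin{equation}\label{eq:cone}
\K_\omega\cap C_i=\conv(Z_i\cup\{p_{i\omega_i}\}).
\end{equation}

\emph{The losses.} Split the first $Nn$ rounds into intervals $I_1,\dots,I_N$ of length $n$. Throughout $I_i$ the loss is
\[
f^{(i)}(x)=1-\ip{v_i}x+\tfrac\lambda2\|x-v_i\|^2.
\]
Any remaining rounds use $f^{(N)}$. These losses are $2$-Lipschitz on $\B$ and do not depend on $\omega$.

\medskip
\emph{Low regret identifies the apex.} Write $p=p_{i\omega_i}$. Suppose the plays in $I_i$ are feasible and $\Reg(I_i)<n\eps/512$. By convexity, their average $\bar x\in\K_\omega$ has $f^{(i)}(\bar x)-f^{(i)}(p)<\eps/512$. Therefore
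\[
\ip{v_i}{p-\bar x}<\frac\eps{512}+\frac{\lambda\eps}2\le\frac\eps{256}.
\]
In particular $\bar x\in C_i$. By \eqref{eq:cone}, $\bar x=(1-\beta)p+\beta x'$ with $x'\in Z_i$ and $\beta\in[0,1]$. Since $\ip{v_i}{p-\bar x}=\beta\eps/2$, we get $\beta<\frac1{128}$, and so $\|\bar x-p\|<\frac1{64}\sqrt{2\eps}$. Thus $p$ is the unique apex of $C_i$ nearest to $\bar x$.

\medskip
\emph{Counting information.} Draw $\omega$ uniformly. Let $Y$ consist of the learner's random seed and the answers it receives; these determine all its plays. The mutual information between $\omega$ and $Y$ is at most $(d-1)N$ bits. The coordinates of $\omega$ are independent, so for some $i$ the mutual information between $\omega_i$ and $Y$ is at most $d-1$ bits. By Fano's inequality, any guess of $\omega_i$ from $Y$ is wrong with probability at least
\[
1-\frac{(d-1)+1}{4(d-1)}\ge\frac12.
\]
Apply this to the nearest-apex guess, and fix an $\omega$ for which it is wrong with probability at least $\frac12$. Since $n\eps/512=c_0GDnN^{-2/(d-1)}$, the first claim follows. The loss is constant on $I_i$, so a feasible learner has $\Reg(I_i)\ge0$. This gives the claim in expectation.

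\medskip
\emph{Stronger oracles.} A projection or linear optimization call minimizes a known convex function $\varphi$ over $\K_\omega$, and a separation call can be answered from a projection. Let $x^0$ minimize $\varphi$ over $\B$. If $x^0\in\K_0$, it is a correct answer for every $\omega$. Otherwise $x^0\in C_i$ for some $i$. For any $x\in\K_\omega\setminus C_i$, the segment $[x,x^0]$ meets $Z_i$ at a point of value at most $\varphi(x)$. Hence a minimizer of $\varphi$ over the set \eqref{eq:cone} is a correct answer, and it depends only on $\omega_i$. For the oracle that answers in this way, each call can be simulated by $4(d-1)$ yes/no questions.
\end{proof}

For a budget $d\le Q\le(d-1)T$, take $N=\lceil Q/(d-1)\rceil$. Then $N\le Q$ and $\lfloor T/N\rfloor\ge dT/(8Q)$. So for every $n$, a feasible learner has expected regret
\[
\Omega\Big(GD\,Q^{-\frac2{d-1}}\min\{n,\ dT/Q\}\Big)
\]
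on some interval of length at most $n$. For larger $Q$ this expression is $O(GD)$. Together with Theorem~\ref{thm:main} and the classical $\Omega(GD\sqrt n)$ lower bound for convex losses \cite{Haz16}, this proves the minimax formula in the introduction.

\begin{corollary}\label{cor:lower}
Let $\Gamma\ge1$ and $r=D/4$. Consider an always feasible learner with $Q$ membership queries. Each guarantee below may hold either in expectation or with probability greater than $\frac12$, separately for each interval.
\begin{enumerate}
\item[(a)] If $\Reg(I)\le\Gamma GD\sqrt{|I|}$ for convex losses, and $T\ge9\Gamma^2/c_0^2$, then $Q=\Omega\big(d\,(T/\Gamma^2)^{\frac{d-1}{d+3}}\big)$.
\item[(b)] If $\Reg(I)\le\Gamma GD$ for $\frac G{256D}$-strongly convex losses, and $T\ge5\Gamma/c_0$, then $Q=\Omega\big(d\,(T/\Gamma)^{\frac{d-1}{d+1}}\big)$.
\end{enumerate}
In particular, all three exponents in Corollary~\ref{cor:upper} are optimal.
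\end{corollary}

\begin{proof}
Take $N=\lfloor(c_0^2T/(9\Gamma^2))^{(d-1)/(d+3)}\rfloor$ in (a), and $N=\lfloor(c_0T/(5\Gamma))^{(d-1)/(d+1)}\rfloor$ in (b). Let $n=\lfloor T/N\rfloor\ge T/(2N)$. Then $c_0nN^{-2/(d-1)}$ exceeds $2\Gamma\sqrt n$ in (a) and $2\Gamma$ in (b). So Theorem~\ref{thm:lower} forces $Q>(d-1)N$. For the last sentence, take $\Gamma$ polylogarithmic in $T$ in (a) and (b), and $\Gamma=\Theta(\sqrt T)$ in (b).
\end{proof}

\begin{remark}[All dimensions]\label{rem:alld}
Suppose that $\kappa\ge4$ is a constant and that, as in \cite{LBGH23}, the losses are given as nonnegative convex $G$-Lipschitz functions on $\R^d$. Then the number of membership queries needed for expected regret $\tilde O(GD\sqrt{|I|})$ on every interval is $\tilde\Theta(d\,T^{(d-1)/(d+3)})$, where only absolute powers of $\log(dT)$ are hidden. The lower bound is Corollary~\ref{cor:lower}(a), since for $\lambda=0$ the hard losses extend to $\R^d$ by taking positive parts. For $d\le\log T$, the upper bound is Corollary~\ref{cor:upper} with $\delta=1/(3T)$, because the extra factor $d$ is logarithmic. For $d>\log T$ we have $T^{(d-1)/(d+3)}\ge T/e^4$, and \cite[Section 5]{LBGH23} gives expected regret $O(\kappa GD\sqrt{|I|\log T})$ with $\tilde O(dT)$ queries.
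\end{remark}

\section{Conclusion}

We have answered the question of \cite{LBGH23} about the number of membership queries. In every fixed dimension, the regret bounds of that paper can be attained, without their dependence on $\kappa$, from a sublinear total number of queries, and we have found the optimal exponents. Once $d\ge\log T$, about $d$ queries per round are necessary for strongly adaptive regret.

For general sets and budgets, a factor $d$ and some logarithms still separate our upper and lower bounds. It is also open whether the same exponents can be reached with as little arithmetic per round as gradient descent uses.

\begin{thebibliography}{WGKT26}\small

\bibitem[Agg26]{Agg26} V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

\bibitem[AHR08]{AHR08} J.~Abernethy, E.~Hazan, and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{COLT}, 2008.

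\bibitem[BI75]{BI75} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16, 1975.

\bibitem[Bro76]{Bro76} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17, 1976.

\bibitem[DGSS15]{DGSS15} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.

\bibitem[Dud74]{Dud74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.

\bibitem[GK22]{GK22} D.~Garber and B.~Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In \emph{COLT}, 2022.

\bibitem[GM23]{GM23} K.~Gatmiry and Z.~Mhammedi. Projection-free online convex optimization via efficient Newton iterations. In \emph{NeurIPS}, 2023.

\bibitem[GSvE14]{GSvE14} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.

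\bibitem[HAK07]{HAK07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Haz16]{Haz16} E.~Hazan. Introduction to online convex optimization. \emph{Foundations and Trends in Optimization}, 2(3--4), 2016.

\bibitem[HK12]{HK12} E.~Hazan and S.~Kale. Projection-free online learning. In \emph{ICML}, 2012.

\bibitem[HS09]{HS09} E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. In \emph{ICML}, 2009.

\bibitem[JOWW17]{JOWW17} K.-S. Jun, F.~Orabona, S.~Wright, and R.~Willett. Improved strongly adaptive online learning using coin betting. In \emph{AISTATS}, 2017.

\bibitem[KV05]{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

\bibitem[LBGH23]{LBGH23} Z.~Lu, N.~Brukhim, P.~Gradu, and E.~Hazan. Projection-free adaptive regret with membership oracles. In \emph{ALT}, 2023. arXiv:2211.12638.

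\bibitem[LPWA25]{LPWA25} Y.~Lu, M.~Pedramfar, M.~Wang, and V.~Aggarwal. BAGEL: Adversarially constrained online convex optimization under separation oracle access. arXiv:2502.16744, 2025.

\bibitem[LSV18]{LSV18} Y.~T. Lee, A.~Sidford, and S.~S. Vempala. Efficient convex optimization with membership oracles. In \emph{COLT}, 2018.

\bibitem[Mha22]{Mha22} Z.~Mhammedi. Efficient projection-free online convex optimization with membership oracle. In \emph{COLT}, 2022.

\bibitem[Mha24]{Mha24} Z.~Mhammedi. Online convex optimization with a separation oracle. arXiv:2410.02476, 2024.

\bibitem[Sin26]{Sin26} M.~Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

\bibitem[TKE88]{TKE88} S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh. The method of inscribed ellipsoids. \emph{Soviet Mathematics Doklady}, 37(1):226--230, 1988.

\bibitem[Vem26]{Vem26} S.~S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.

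\bibitem[WGKT26]{WGKT26} J.~Weibel, P.~Gaillard, W.~Koolen, and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

\end{thebibliography}

\appendix

\section{Adaptive Regret Meta-Algorithm}\label{app:meta}

The meta-algorithm is a standard sleeping-experts scheme \cite{HS09,DGSS15,GSvE14}, and it makes no queries. Each dyadic interval $J$ has a weight $W_J$, initially $(|J|/T)^2$, which changes only during $J$. Let $x_t^J$ be the point proposed by $\mathcal E_J$ in round $t\in J$, and write
\[
r_t^J=f_t(x_t)-f_t(x_t^J),\qquad b_J=\log(2T^2/|J|^2).
\]
In round $t$ the algorithm plays
\[
x_t=\frac{\sum_{J\ni t}\eta_JW_J\,x_t^J}{\sum_{J\ni t}\eta_JW_J},
\]
and then updates the weights of all $J\ni t$.
\begin{itemize}
\item For convex losses, $\eta_J=\frac1{GD}\min\{\frac12,\sqrt{b_J/|J|}\}$ and $W_J\gets W_J(1+\eta_Jr_t^J)$.
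\item For $\alpha$-exp-concave losses, $\eta_J=\alpha$ and $W_J\gets W_J\exp(\alpha r_t^J)$.
\end{itemize}
A $G$-Lipschitz, $\lambda$-strongly convex loss is $\lambda/G^2$-exp-concave \cite{HAK07}. For this class we use the second rule with $\alpha=\lambda/G^2$.

\begin{lemma}\label{lem:meta}
For every dyadic $J$, the sum $\sum_{t\in J}r_t^J$ is at most $2GD\sqrt{|J|b_J}$ under the first rule, and at most $b_J/\alpha$ under the second.
\end{lemma}

\begin{proof}
The initial weights sum to at most $\sum_{k<L}2^k/T\le2$. The total weight never increases. Under the first rule this follows from convexity of $f_t$, which gives $\sum_{J\ni t}\eta_JW_Jr_t^J\le0$. Under the second it follows from concavity of $e^{-\alpha f_t}$. Since $|r_t^J|\le GD$, all weights stay positive. So $\log W_J$ increases by at most $b_J$ over $J$, which proves the second bound.

Under the first rule, $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives
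\[
\sum_{t\in J}r_t^J\le\frac{b_J}{\eta_J}+\eta_J|J|G^2D^2.
\]
If $|J|\ge4b_J$, the right side equals $2GD\sqrt{|J|b_J}$. Otherwise the trivial bound $GD|J|$ is already smaller than that.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:ftl}}

\begin{proof}
(a) For convex and strongly convex losses this is the subgradient inequality. For exp-concave losses let $\beta=\alpha\ip{g_t}{u-x}\in[-1,1]$. The derivative of $f_t$ at $x$ in the direction $u-x$ is at least $\ip{g_t}{u-x}$. So concavity of $e^{-\alpha f_t}$ gives $e^{-\alpha f_t(u)}\le e^{-\alpha f_t(x)}(1-\beta)$. Take logarithms and use $-\log(1-\beta)\ge\beta+\beta^2/4$ on $[-1,1)$.

(b) By optimality of $x$, we have $(F+h)(x+v)\ge(F+h)(x)+\frac12v^\top Av$ for every $v$. Add $\tilde f_t(x+v)=\ip{g_t}v+\frac12v^\top M_tv$ and minimize over $v$.

(c) Number the models from $1$. For convex losses, $g_t^\top A_t^{-1}g_t\le G^2/\sigma$. For strongly convex losses, $g_t^\top A_t^{-1}g_t\le G^2/(\lambda t)$. For exp-concave losses,
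\[
\frac\alpha2\,g_t^\top A_t^{-1}g_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}},
\]
and $A_t\preceq\sigma(1+n)\,\mathrm{Id}$ because $\alpha GD\le1$. Summing gives the bound in each case.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cut}}

\begin{proof}
The Minkowski functional $\gamma(x)=\inf\{t>0:x/t\in\K\}$ is convex and $\frac1r$-Lipschitz. For $\|x\|\le2D$ its value lies in $[0,2\kappa]$, so bisection finds it to error $\tau$ with $\lceil\log_2(2\kappa/\tau)\rceil$ queries. Put
\[
p=\frac\delta Q,\qquad a=\frac{\xi r}{4\sqrt d},\qquad b=\frac{p\,\xi a}{16d\kappa},\qquad\tau=\frac{\xi b}{32dD}.
\]
Draw $v$ uniformly from $q+[-a,a]^d$. Evaluate $\gamma$ to error $\tau$ at $v$ and at each $v+be_i$, and call the results $\tilde\gamma$. Return the vector with entries $s_i=(\tilde\gamma(v+be_i)-\tilde\gamma(v))/b$, or return $e_1$ if this vector is zero. This takes $O(d\Lambda)$ queries.

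Almost surely $\gamma$ is differentiable at all these points. By convexity, the exact quotients $s_i^0=(\gamma(v+be_i)-\gamma(v))/b$ satisfy
\[
0\le s_i^0-\partial_i\gamma(v)\le\partial_i\gamma(v+be_i)-\partial_i\gamma(v).
\]
Fix the other coordinates of $v$, and let $\varphi(t)$ be the value of $\gamma$ when the $i$-th coordinate is $q_i+t$. The mean of the right side over $t\in[-a,a]$ is
\[
\frac{[\varphi(a+b)-\varphi(a)]-[\varphi(-a+b)-\varphi(-a)]}{2a}\le\frac b{ar}.
\]
Hence $\mathbb E\|s^0-\nabla\gamma(v)\|_1\le db/(ar)=p\xi/(16D)$. Also $\|s-s^0\|_1\le2d\tau/b=\xi/(16D)$. By Markov's inequality, $\|s-\nabla\gamma(v)\|\le\xi/(8D)$ with probability at least $1-p$.

Let $u\in(1-\xi)\K$. Since $\gamma(q)\ge1$ and $\|v-q\|\le\xi r/4$,
\[
1-\xi\ge\gamma(u)\ge\gamma(v)+\ip{\nabla\gamma(v)}{u-v}\ge1-\frac\xi2+\ip{\nabla\gamma(v)}{u-q}.
\]
As $\|u-q\|\le2D$, on the event above we get $\ip s{u-q}\le-\xi/2+\xi/4<0$. In particular $s\neq0$ on this event.
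\end{proof}

\subsection{Proof of Lemma \ref{lem:growth}}

\begin{proof}
Up to an additive constant, $-\psi_S(x)$ is the log-volume of the largest ellipsoid in $S$ centered at $x$. An affine change of coordinates therefore shifts $\psi_S$ and $\psi_{S'}$ by the same constant. So we may assume $z=0$ and $B=\mathrm{Id}$. Then $\hat u=u$ and $\ell$ is linear.

Let $u+E\B\subseteq S$ with $E\succ0$, and put $\Delta=-\log\det E-\ell(u)$. If $X\succ0$ satisfies $u/2+X^{1/2}\B\subseteq S$, then $-\frac12\log\det X\ge\psi_S(u/2)\ge\ell(u)/2$. This rearranges to
\begin{equation}\label{eq:mid}
\Delta\ge\log\det X-\log\det E.
\end{equation}
We use two choices of $X$.

The first is $X=((\mathrm{Id}+E)/2)^2$. It is admissible because $S$ is convex and contains both $\B$ and $u+E\B$. If $\mu_1,\dots,\mu_d$ are the eigenvalues of $E$, it gives
\begin{equation}\label{eq:shape}
\Delta\ge\sum_i\log\frac{(1+\mu_i)^2}{4\mu_i},
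\end{equation}
and every term of this sum is nonnegative.

The second is $X=E+uu^\top/8$. To see that it is admissible, fix a vector $v$ and write $a=\|v\|$, $b=\|Ev\|$ and $t=\ip vu$. The support function of $S-u/2$ at $v$ is at least
\[
\max\Big\{a-\frac t2,\ b+\frac t2\Big\}=\frac{a+b}2+\frac{|t+b-a|}2.
\]
The square of this nonnegative quantity is at least
\[
\frac{(a+b)^2+(t+b-a)^2}4=ab+\frac{(a-b)^2+(t+b-a)^2}4\ge ab+\frac{t^2}8\ge v^\top Xv.
\]
So $X^{1/2}\B\subseteq S-u/2$, and \eqref{eq:mid} gives
\begin{equation}\label{eq:shift}
\Delta\ge\log\big(1+u^\top E^{-1}u/8\big).
\end{equation}

(a) Suppose $\|u\|\le1$. If some $\mu_i\ge2$, then \eqref{eq:shape} gives $\Delta\ge\log\frac98\ge\frac1{17}$. Otherwise \eqref{eq:shift} gives $\Delta\ge\log(1+\|u\|^2/16)\ge\|u\|^2/17$. Minimizing over $E$ shows that $(\psi_S-\ell)(u)\ge\|u\|^2/17$ on the unit ball. The function $\psi_S-\ell$ is convex and vanishes at $0$, so it is at least $\|u\|/17$ outside the unit ball. The second inequality in (a) holds because $H(u)\le\min\{\|u\|^2,\|u\|\}$ and $4c=\frac1{17}$.

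(b) The point $q$ is interior to $S$, so $S'$ is a convex body. Normalize $s$ to be a unit vector in the new coordinates. If $u+E\B\subseteq S'$, then
\[
\ip su+\|Es\|\le\ip sq\le\tfrac12.
\]
If $\|Es\|\le\frac34$, then some $\mu_i\le\frac34$, and \eqref{eq:shape} gives $\Delta\ge\log\frac{49}{48}\ge\frac1{49}$. Otherwise $\|u\|\ge\frac14$, and part (a) gives $\Delta\ge(\psi_S-\ell)(u)\ge\frac1{272}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}

\begin{proof}
Let $\mathcal N$ be a maximal $\sqrt\eps D$-separated subset of the sphere of radius $2D$. The open balls of radius $\sqrt\eps D/2$ around its points are disjoint and lie in a spherical shell. Comparing volumes,
\[
|\mathcal N|\le\Big(\frac4{\sqrt\eps}+1\Big)^d-\Big(\frac4{\sqrt\eps}-1\Big)^d\le2d\Big(\frac{25}\eps\Big)^{\frac{d-1}2}.
\]
For each $b\in\mathcal N$, start from $S=D\B$ and repeat the following step $k=\lfloor272d\log(\kappa/\xi)\rfloor+1$ times. Query a minimizer $z$ of $\psi_S$. If $z\in\K$, record $z$ and set $s=z-b$, which is nonzero. Otherwise set $s=\textsc{Cut}(z)$. In both cases replace $S$ by $S\cap\{x:\ip s{x-z}\le0\}$.

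Let $P$ be the convex hull of $0$ and all recorded points. Then $P\subseteq\K$. Each $b$ costs $O(d^2\Lambda^2)$ queries, which gives the stated count. Assume now that all calls to $\textsc{Cut}$ returned valid cuts.

We first show that for every $b\in\mathcal N$ and $u\in\K$ there is $p\in P$ with
\begin{equation}\label{eq:near}
\|b-p\|^2\le\|b-u\|^2+\eps D^2.
\end{equation}
By Lemma~\ref{lem:growth}(b) with constant $\ell$, each step raises $\min\psi_S$ by at least $\frac1{272}$. This minimum starts at $-d\log D$, so it ends above $-d\log(\xi r)$. The final $S$ therefore contains no ball of radius $\xi r$. Hence some point $x$ of the ball $(1-2\xi)u+\xi r\B\subseteq(1-\xi)\K$ has been removed. Valid cuts do not remove it, so some recorded point $p$ has $\ip{p-b}{x-p}>0$. This implies $\|b-p\|\le\|b-x\|$. Since $\|x-u\|\le3\xi D$, and both $x$ and $u$ are within $3D$ of $b$, we have $\|b-x\|^2\le\|b-u\|^2+18\xi D^2$. This proves \eqref{eq:near}.

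Now take $u\in\K$ and a unit vector $v$. The ray from $u$ in direction $v$ meets the sphere at $u+\tau v$, with $\tau\ge D$. By maximality of $\mathcal N$, there is $b=u+\tau v+\zeta\in\mathcal N$ with $\|\zeta\|^2\le\eps D^2$. For the point $p$ in \eqref{eq:near},
\[
\eps D^2\ge\|u-p\|^2+2\ip{\tau v+\zeta}{u-p}\ge2\tau\ip v{u-p}-\|\zeta\|^2.
\]
Thus $\ip v{u-p}\le\eps D$. So in every unit direction the support function of $\K$ exceeds that of $P$ by at most $\eps D$, which means that $\K\subseteq P+\eps D\B$.
\end{proof}

\end{document}
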